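# Data-Driven Synthesis of Near-Optimal Robust Invariant Ellipsoids: Approximation Schemes for Linear State and Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint synthesis of a linear controller and an origin-centered robust positively invariant (RPI) ellipsoid from full-rank noisy data with known matrix noise bounds. Available semidefinite programs (SDPs) give sufficient conditions, and we show that using one S-procedure multiplier for all data-consistent models can increase the trace of the ellipsoid by an unbounded factor. We then give schemes that are globally optimal up to a dilation by $1+\varepsilon$, among ellipsoids contained in $\sqrt\kappa$ times the disturbance set. They cover static state feedback and strictly proper dynamic output feedback of arbitrary order. The number of SDPs depends on $\varepsilon$ and $\kappa$, but not on the system dimensions. For state feedback it grows only as $\log^2\kappa$ if the competing designs must tolerate a model set enlarged by $1+\varepsilon$. The constants are doubly exponential, so the results concern complexity rather than practical speed.

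## I. Introduction

An RPI set confines the state of a disturbed system for all time [2]. In tube-based predictive control its size determines how much the constraints must be tightened [3]. One therefore wants both to compute such a set and to know whether another controller admits a much smaller one.

For a known model under state feedback, the best invariant ellipsoid is found by an SDP and a search over one multiplier [4]. Dinh, Dogadin and Peregudin [5] certify global optimality of this search from data, provided that the data are exact and the offline disturbances are measured.

With noisy data, invariance must hold for a whole set of models. Exact conditions are known for a prescribed polytope [6], and polytopic model sets can be handled by vertex enumeration and set iteration [8]. For ellipsoids, sufficient conditions are given in [7], [8], and by Ning [1], whose setting we adopt. The obstacle to a converse is that each model may need its own multiplier, as is familiar for polytopic uncertainty [9]. The synthesis problem is then bilinear in the shape matrix and an unknown function on the model set. Matrix-cube theorems [10] bound the loss of constant multipliers by a fixed factor in the size of the perturbations. Algorithms for a fixed number of quadratic forms [11] apply to a given design, but do not search over designs.

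Output feedback adds a second uncertain block. The bounds in [1, Theorems 3 and 4] concern an observer whose recursion contains the true matrices $A,B,C$, so that observer cannot be run from noisy data alone. Kristović, Jokić and Lazar [12] obtain exact conditions for implementable controllers, for dissipativity and $H_2$ objectives with $C$ known.

We replace the sufficient conditions of [1] by procedures that are complete up to any prescribed tolerance. The contributions are as follows.

- For linear state feedback, a dimension-independent number of SDPs either meets a bounded convex specification on the ellipsoid up to a dilation by $1+\varepsilon$, or shows that no gain meets it (Theorem 1 and Corollary 1).
- The same holds for output feedback with $A,B,C$ all unknown. The controller has order $n$, is built from data only, and competes with strictly proper linear controllers of every order (Theorem 2).
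- The improvement over [1, Theorem 1] can be arbitrarily large with two states, even if its gain and tuning parameters are optimized (Proposition 2).

The main tool is a scheme for optimizing the nonconvex joint numerical range of several quadratic forms over a convex family (Proposition 1).

*Notation:* $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms, and $t_+=\max(t,0)$. A symmetric matrix $G$ is identified with the form $G[z]=z^TGz$, and $|z|_G^2=G[z]$ if $G\succeq0$. For $Q\succ0$, the ellipsoid $\mathcal E(Q)=\{x:x^TQ^{-1}x\le1\}$ has support function $|\cdot|_Q$. Its gauge induces the operator norm $\|\cdot\|_Q$. The symbol $\operatorname{col}$ stacks its arguments, and LMI means linear matrix inequality.

## II. Preliminaries and Problem Formulation

### A. System Description

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$
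with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^{n_u}$, $y_k\in\mathbb R^{n_y}$, $w_k\in\mathcal E(Q_w)$ and $v_k\in\mathcal E(Q_v)$. The matrices $A,B,C$ are unknown. Offline samples from one or several experiments satisfy
$$X_1=AX_0+BU_0+W_0,\qquad Y_0=CX_0+V_0,$$
where $W_0,V_0$ are not measured.

**Assumption 1.** $Z=\operatorname{col}(X_0,U_0)$ has full row rank.

**Assumption 2.** $W_0W_0^T\preceq N_w$ and $V_0V_0^T\preceq N_v$ for known $N_w,N_v$.

The choice in [1] is $N_w=\gamma_wX_1X_1^T$ and $N_v=\gamma_vY_0Y_0^T$.

Let $\hat\Theta=[\hat A\ \hat B]=X_1Z^\dagger$ and $\hat W=X_1-\hat\Theta Z$. For every $\Theta$,
$$(X_1-\Theta Z)(X_1-\Theta Z)^T=\hat W\hat W^T+(\Theta-\hat\Theta)ZZ^T(\Theta-\hat\Theta)^T.$$
Recall that $MM^T\preceq HH^T$ if and only if $M=H\Delta$ with $\|\Delta\|\le1$. As in [13], the matrices $[A\ B]$ and $C$ compatible with Assumption 2 are therefore exactly the elements of
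$$\Sigma_w=\{\hat\Theta+H_w\Delta E_w:\|\Delta\|\le1\},\qquad \Sigma_v=\{\hat C+H_v\Delta E_v:\|\Delta\|\le1\}. \tag{2}$$
Here $H_w=(N_w-\hat W\hat W^T)^{1/2}$ and $E_w=(ZZ^T)^{-1/2}$. The matrices $\hat C,H_v,E_v$ are defined in the same way from $(Y_0,X_0,N_v)$. We write $\Sigma_w^\rho$ for the first set with $\|\Delta\|\le\rho$.

**Definition 1.** Given a controller, a set is *RPI for a family of models* if it contains every closed-loop successor of each of its points, for all models in the family and all admissible disturbances.

### B. Problem Formulation

A *$\kappa$-specification* is a set
$$\mathcal Q\subseteq\{Q:Q_w\preceq Q\preceq\kappa Q_w\},\qquad\kappa\ge1,$$
described by LMIs, possibly with auxiliary variables. Trace budgets and polyhedral state constraints can be included. The lower bound is no restriction, because the successors of the origin fill $\mathcal E(Q_w)$.

**Problem 1.** Find $K$ and $Q\in\mathcal Q$ such that $\mathcal E(Q)$ is RPI for $\Sigma_w$ under $u_k=Kx_k$.

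**Problem 2.** Find a controller of any finite order,
$$x^c_{k+1}=A_cx^c_k+B_cy_k,\qquad u_k=C_cx^c_k, \tag{3}$$
and an ellipsoid $\mathcal E(S)$ in the variable $\xi=\operatorname{col}(x,x^c)$ that is RPI for $\Sigma_w\times\Sigma_v$. Its projection onto $x$ must be $\mathcal E(Q)$ with $Q\in\mathcal Q$.

The class (3) contains the observer-based controllers of [1] with any fixed model in the observer.

We work in real arithmetic and count SDPs. Solving an SDP means deciding feasibility and finding a feasible point within a given tolerance of the infimum. For fixed $\varepsilon$ and $\kappa$, every SDP below has size polynomial in $n,n_u,n_y$ and the description of $\mathcal Q$.

In the constructions and proofs of Sections III and IV we normalize
$$Q_w=I,\qquad Q_v=I,\qquad\|H_w\|=1,\qquad\|E_v\|=1. \tag{4}$$
This is achieved by changing coordinates and moving a scalar between $H$ and $E$ in (2). If $H_w=0$, we replace $(H_w,E_w)$ by $(I,0)$.

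### C. Mathematical Preliminaries

**Lemma 1** (S-lemma [14]). *If $M\mathcal E(Q)+w\subseteq\mathcal E(Q)$, then some $\alpha\in[0,1]$ satisfies $|Mx+tw|_{Q^{-1}}^2\le(1-\alpha)|x|_{Q^{-1}}^2+\alpha t^2$ for all $x,t$.*

For a tuple $F=(F_1,\dots,F_p)$ of symmetric $d\times d$ matrices, put
$$F[z]=(F_j[z])_j,\qquad c\cdot F=\sum_jc_jF_j,\qquad\mathcal N(F)=\{F[z]:|z|=1\}.$$
Call $F$ *normalized* if $|F[z]|\le|z|^2$ for all $z$.

Fix $\eta\in(0,1/10)$ and a finite $\eta$-net $\mathcal C$ of the unit sphere of $\mathbb R^p$. Define
$$k_0=\lceil\eta^{-2}\rceil,\quad m=(p+1)k_0+1,\quad h=\lceil2/\sqrt\eta\rceil,\quad\ell=m|\mathcal C|(p+1)^h,\quad R=4\ell|\mathcal C|,$$
and $\mathcal M=(\eta\mathbb Z\cap[-2,2])^{\mathcal C}$. None of these depends on $d$.

For $\mu\in\mathcal M$ and a tuple $L=(L_c)_{c\in\mathcal C}$ of symmetric matrices, write $\|L\|_F^2=\sum_c\|L_c\|_F^2$ and
$$\mathcal O_j(\mu,L)=\{f:|f|\le1,\ \exists z,\ |z|\le1,\ c^Tf\le\mu_c+j\eta+L_c[z]\ \ \forall c\in\mathcal C\}.$$
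The LMIs
$$c\cdot F\preceq\mu_cI+L_c\qquad(c\in\mathcal C) \tag{5}$$
imply $\mathcal N(F)\subseteq\mathcal O_0(\mu,L)$.

The next lemma shows that this outer bound can be made accurate with $\|L\|_F$ bounded independently of $d$. Its proof uses the IMS localization identity [15], the orthogonal-vector construction behind the convexity of essential numerical ranges [16], and Blackwell's averaging argument [17].

**Lemma 2.** *For every normalized $F$ there are $\mu\in\mathcal M$ and $L$ such that (5) holds, $\|L\|_F^2\le R$, and every point of $\mathcal O_3(\mu,L)$ is within $9\eta$ of $\mathcal N(F)$.*

*Proof.* **Construction.** Suppose first that $d\ge m$. Let $\lambda_c$ be the $m$th largest eigenvalue of $c\cdot F$, and let $\mathcal T_c$ be spanned by $m$ leading orthonormal eigenvectors. Set
$$\mathcal V_0=\sum_c\mathcal T_c,\qquad\mathcal V_{j+1}=\mathcal V_j+\sum_iF_i\mathcal V_j.$$
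Let $\Pi_0,\dots,\Pi_h$ be the orthogonal projections onto $\mathcal V_0$, onto $\mathcal V_j\cap\mathcal V_{j-1}^\perp$ for $0<j<h$, and onto $\mathcal V_{h-1}^\perp$. Define
$$D=\sum_j\cos\frac{j\pi}{2h}\,\Pi_j,\qquad D'=\sum_j\sin\frac{j\pi}{2h}\,\Pi_j,\qquad O=\sum_j(-1)^j\Pi_j.$$
Then $\operatorname{rank}D\le\ell$. For $G=c\cdot F$ we have $\Pi_iG\Pi_j=0$ whenever $|i-j|\ge2$. Comparing blocks gives
$$G-DGD-D'GD'=\Big(1-\cos\frac\pi{2h}\Big)\frac{G-OGO}2,$$
whose norm is at most $\pi^2/(8h^2)\le\eta$. The range of $D'$ is orthogonal to $\mathcal T_c$, so $D'GD'\preceq\lambda_c(I-D^2)$. Hence (5) holds with
$$L_c=D(c\cdot F-\lambda_cI)D,\qquad\mu_c\in\eta\mathbb Z\cap[\lambda_c+\eta,\lambda_c+2\eta].$$
If $d<m$, use these formulas with $D=I$ and $\lambda_c=-1$. In both cases $\|L_c\|\le2$ and $\operatorname{rank}L_c\le\ell$, so $\|L\|_F^2\le R$.

**Accuracy.** Let $f\in\mathcal O_3(\mu,L)$ have witness $z$. Put $u_0=Dz$, $t=1-|u_0|^2\ge0$ and $g=f-F[u_0]$. Then $|g|\le2-t$ and
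$$c^Tg\le t\lambda_c+5\eta\qquad(c\in\mathcal C). \tag{6}$$

If $d<m$, choose $c$ with $c^Tg\ge|g|-2\eta$. Then (6) gives $|g|+t\le7\eta<1$. Thus $u_0\ne0$ and $|f-F[u_0/|u_0|]|\le|g|+t\le7\eta$.

If $d\ge m$, choose unit vectors $u_1,\dots,u_{k_0}$ recursively. Given $u_0,\dots,u_k$, let $e_k=\sum_{i=1}^k(g-tF[u_i])$ and pick $c\in\mathcal C$ with $|e_k-|e_k|c|\le\eta|e_k|$. Take $u_{k+1}\in\mathcal T_c$ orthogonal to $u_i$ and $F_ju_i$ for all $0\le i\le k$ and all $j$. This is possible because there are fewer than $m$ linear conditions.

The increment $\zeta=g-tF[u_{k+1}]$ has $|\zeta|\le2$, and $c^T\zeta\le5\eta$ by (6). Thus $e_k^T\zeta\le7\eta|e_k|$, and
$$|e_{k+1}|^2\le(|e_k|+7\eta)^2+4.$$
Induction gives $|e_k|\le7\eta k+2\sqrt k$. By orthogonality, $u=u_0+\sqrt{t/k_0}\sum_{i=1}^{k_0}u_i$ is a unit vector and $f-F[u]=e_{k_0}/k_0$. This has norm at most $9\eta$. ∎

The next result searches for such an outer bound while $F$ itself varies. Its termination argument is an energy increment, as in weak regularity lemmas [18].

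**Proposition 1.** *Let $\psi:\mathbb R^p\to\mathbb R$ be continuous and semialgebraic, let $\beta,\delta>0$, and put $\operatorname{val}(F)=\max_{|z|=1}\psi(F[z])$. There is a number $N(\psi,\beta,\delta)$, independent of $d$, with the following property. Let $\mathcal F$ be a set of tuples with $\|F_j\|\le\beta$, described by LMIs with auxiliary variables. Then at most $N(\psi,\beta,\delta)$ SDPs either show that $\mathcal F$ is empty or produce $\hat F\in\mathcal F$ and $\hat v$ with*
$$\operatorname{val}(\hat F)\le\hat v\le\inf_{F\in\mathcal F}\operatorname{val}(F)+\delta.$$
*The remaining work consists of eigendecompositions and semialgebraic problems of size independent of $d$.*

*Proof.* Rescaling $F$ and the argument of $\psi$, we may assume that all tuples are normalized. Choose $\eta$ so that $\psi$ varies by at most $\delta$ over distance $9\eta$ in the unit ball. For each $\mu\in\mathcal M$, grow a tree of convex sets with root
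$$\{(F,L):F\in\mathcal F,\ \text{(5) holds},\ \|L\|_F^2\le R\}.$$
Discard empty nodes, and process every other node as follows.

1. Let $\nu$ be the infimum of $\|L\|_F^2$ on the node. Find $(\hat F,\hat L)$ in the node with $\|\hat L\|_F^2\le\nu+\eta^2/16$.
2. Let the columns of $U$ be an orthonormal basis for the span of all eigenvectors of the $\hat L_c$ whose eigenvalues exceed $\eta$ in modulus. There are $q\le R/\eta^2$ columns. Record $\hat F$ and
$$\hat v=\max\{\psi(f):f\in\mathcal O_2(\mu,U^T\hat LU)\},$$
where the compression acts on each matrix of the tuple. This problem has $p+q$ variables and can be solved by quantifier elimination.
3. Cover the Frobenius ball of radius $\sqrt R$ in the space of symmetric $q\times q$ tuples by a fixed finite family of closed balls of radius $\eta/4$. For each ball at distance at least $\eta/2$ from $U^T\hat LU$, create a child by adding the constraint that $U^TLU$ lies in that ball.

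**Size of the trees.** Every $(F,L)$ in a child has $\|L-\hat L\|_F\ge\eta/2$. Its midpoint with $(\hat F,\hat L)$ belongs to the parent, so the parallelogram identity gives
$$\eta^2/4\le2\|L\|_F^2+2(\nu+\eta^2/16)-4\nu.$$
Thus $\|L\|_F^2\ge\nu+\eta^2/16$, and nonempty nodes have depth at most $16R/\eta^2$. The number of roots and the number of children per node are also bounded independently of $d$.

**Validity of each record.** The spectral part of $\hat L_c$ with eigenvalues of modulus above $\eta$ is unchanged by compression to the range of $U$. Hence $\|\hat L_c-UU^T\hat L_cUU^T\|\le2\eta$. With (5), this gives $\mathcal N(\hat F)\subseteq\mathcal O_2(\mu,U^T\hat LU)$, so $\operatorname{val}(\hat F)\le\hat v$.

**Near-optimality.** Let $F\in\mathcal F$, and take $\mu,L$ from Lemma 2. Consider a deepest node containing $(F,L)$ in the tree for $\mu$. No ball containing $U^TLU$ generated a child there, so $\|U^T(L-\hat L)U\|_F\le\eta$. Replacing a witness $z$ by $Uz$ shows that
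$$\mathcal O_2(\mu,U^T\hat LU)\subseteq\mathcal O_3(\mu,L).$$
By Lemma 2, this node has $\hat v\le\operatorname{val}(F)+\delta$. Return the record with the smallest $\hat v$. ∎

## III. State-Feedback Synthesis

To apply Proposition 1, we express invariance through finitely many forms whose number and norms depend only on $\varepsilon$. Write $H=H_w$ and $E=E_w$, fix $\varepsilon\in(0,1]$, and set
$$\rho=1+\varepsilon,\qquad\sigma=(1-\rho^{-1})/6,\qquad\chi=4/\sigma.$$

### A. Certificates with Several Multipliers

Call $(\bar\alpha,\lambda,\mathcal A)$ *admissible* if $\bar\alpha\in[1/(4\kappa),1]$ and $\lambda\in[1,8\kappa]$ are integer powers of two, and
$$\emptyset\ne\mathcal A\subseteq\{j\sigma\bar\alpha:j=1,\dots,\lfloor3/\sigma\rfloor\}\cap(0,1).$$
There are at most $2^{3/\sigma}(4+\log_2\kappa)^2$ admissible triples.

Let $\Gamma$ be a symmetric matrix of order $n+n_u$ with leading $n\times n$ block $Q$. For $z=(b,r)\in\mathbb R^n\times\mathbb R^{n+n_u}$, define
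$$\begin{aligned}
J_0[z]&=|b|^2/\bar\alpha+\lambda|H^Tb|^2,\qquad J[z]=J_0[z]+\lambda|r|^2,\\
G_0[z]&=\lambda(|r|^2-|H^Tb|^2),\\
T_\alpha[z]&=\frac{\Gamma[\hat\Theta^Tb+E^Tr]}{1-\alpha}+\frac{|b|^2}\alpha-Q[b].
\end{aligned}$$
For a fixed triple, the following conditions are LMIs in $\Gamma$ and the symmetric matrices $G_\alpha$, $\alpha\in\mathcal A$:
$$\Gamma\succeq0,\quad Q\in\rho^2\mathcal Q,\quad T_\alpha+\tfrac\sigma3J\preceq G_\alpha,\quad-2\chi J\preceq G_\alpha\preceq2\chi J. \tag{7}$$

**Lemma 3.** *Suppose that some $K$ makes $\mathcal E(Q^\star)$ RPI for $\Sigma_w^\rho$, where $Q^\star\in\mathcal Q$. Then, for some admissible triple, (7) has a solution satisfying*
$$\min_{\alpha\in\mathcal A}G_\alpha[z]\le2\chi\,(G_0[z])_+\quad\text{for all }z. \tag{8}$$

*Proof.* Put $Q=\rho^2Q^\star$ and $\bar K=\operatorname{col}(I,K)$, and define
$$\Gamma=\bar KQ\bar K^T,\qquad E_K=E\bar K,\qquad A_\Delta=(\hat\Theta+H\Delta E)\bar K.$$
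Then $Q\preceq4\kappa I$, and $\mathcal E(Q)$ is invariant for $\|\Delta\|\le\rho$ and $|w|\le\rho$. The form
$$\Phi(\Delta,w,\alpha)[a,b,t]=(1-\alpha)|a|_Q^2+|b|_Q^2+\alpha t^2-2b^T(A_\Delta Qa+tw)$$
is affine in $(\Delta,w,\alpha)$. Minimizing over $b$ and applying Lemma 1 shows that each such pair $(\Delta,w)$ has a multiplier $\alpha\in[0,1]$ with $\Phi\succeq0$. Every such multiplier satisfies $\alpha\le1-\|A_\Delta\|_Q^2$.

**Step 1: the two scales.** Let $\Phi_0=\Phi(0,0,0)$ and $\alpha_0=1-\|A_0\|_Q^2$. Then $\Phi_0\ge\alpha_0|a|_Q^2$. The multipliers of the pairs $(0,w)$ are at most $\alpha_0$, so
$$\Phi_0+\alpha_0t^2-2tw^Tb\ge0\qquad(|w|\le1).$$
It follows that $\alpha_0>0$ and $\Phi_0\ge|b|^2/\alpha_0$. Taking $a=0$ gives $\alpha_0\ge1/(4\kappa)$. In particular, $\Phi_0$ defines an inner product in $(a,b)$.

Let $s_1,s_2$ be the maxima of $|H^Tb|$ and $|E_KQa|$ on $\{\Phi_0=1\}$. Since $\|H\|=1$, we have $1/(4\kappa)\le s_1^2\le1$. Moreover, $\|A_\Delta\|_Q\le1$ for $\|\Delta\|\le1$ implies
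$$\Phi_0\ge2|H^Tb|\,|E_KQa|.$$
The two seminorms on the right dominate linear functionals of $\Phi_0$-norms $s_1$ and $s_2$. If $s_2>0$, choose their signs so that their representing vectors form an angle of at most $\pi/2$. Evaluating at the unit bisector gives $s_1s_2\le1$, which also holds if $s_2=0$. With $\lambda_0=s_1^{-2}$, we obtain
$$\Phi_0\ge\lambda_0|H^Tb|^2,\qquad\Phi_0\ge|E_KQa|^2/\lambda_0.$$
Take powers of two $\bar\alpha\in[\alpha_0,2\alpha_0)$ and $\lambda\in[\lambda_0,2\lambda_0)$. The four lower bounds on $\Phi_0$ yield
$$6\Phi_0\ge\bar\alpha|a|_Q^2+J_0+|E_KQa|^2/\lambda. \tag{9}$$

**Step 2: finitely many multipliers.** Fix $\|\Delta\|\le1$ and $|w|\le1$, and let $\alpha_1$ be a multiplier of $(\rho\Delta,\rho w)$. By convexity and $\|A_{-\rho\Delta}\|_Q\le1$,
$$2\|A_0\|_Q^2\le\|A_{\rho\Delta}\|_Q^2+1.$$
Hence $\alpha_1\le2\alpha_0$. Let $\alpha$ be the least positive multiple of $\sigma\bar\alpha$ that is at least $\alpha_1/\rho$. Then $\alpha\le3\bar\alpha$ and $\alpha\le\rho^{-1}+\sigma<1$. Let $\mathcal A$ collect the values obtained as $(\Delta,w)$ varies.

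Affinity gives $\Phi(\Delta,w,\alpha_1/\rho)\succeq6\sigma\Phi_0$. Rounding the multiplier costs at most $\sigma\bar\alpha|a|_Q^2$, so (9) implies
$$\Phi(\Delta,w,\alpha)\ge\sigma\big(J_0+|E_KQa|^2/\lambda\big). \tag{10}$$
For arbitrary $z=(b,r)$, substitute $a=(A_0^Tb+E_K^Tr)/(1-\alpha)$ and $t=w^Tb/\alpha$. With $e=r-\Delta^TH^Tb$, expansion gives
$$\Phi(\Delta,w,\alpha)=-T_\alpha[z]+\frac{|b|^2-(w^Tb)^2}\alpha+2e^TE_KQa.$$
Define
$$\Omega[z]=\lambda|e|^2+\big(|b|^2-(w^Tb)^2\big)/\bar\alpha.$$
By (10), Young's inequality and $\alpha\ge\sigma\bar\alpha$, we have $T_\alpha\preceq-\sigma J_0+\Omega/\sigma$. Also $0\preceq\Omega\preceq2J$ and $J\preceq3J_0+2\Omega$. Therefore
$$\tilde T_\alpha:=T_\alpha+\tfrac\sigma3J\preceq\tfrac\chi2\Omega\preceq\chi J. \tag{11}$$

**Step 3: bounded majorants.** For $\alpha\in\mathcal A$, set
$$G_\alpha[z]=\max_{z'}\big(\tilde T_\alpha[z']-2\chi J[z'-z]\big).$$
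The maximand is strictly concave by (11), so $G_\alpha$ is a quadratic form. The choices $z'=z$ and $z'=0$ give its two lower bounds in (7). The upper bound follows from (11) and $J[z']\le2J[z]+2J[z'-z]$.

Finally, fix $z=(b,r)$. Shorten $r$, if necessary, to a vector $r_1$ of length $\min(|r|,|H^Tb|)$. Then $z_1=(b,r_1)$ satisfies $J[z-z_1]\le(G_0[z])_+$. Choose $\|\Delta\|\le1$ with $\Delta^TH^Tb=r_1$, and a unit $w$ with $w^Tb=|b|$. The associated $\Omega$ vanishes at $z_1$, so
$$\Omega[z']=\Omega[z'-z_1]\le4J[z'-z]+4J[z-z_1].$$
For the associated $\alpha$, (11) now gives $G_\alpha[z]\le2\chi J[z-z_1]$. This proves (8). ∎

### B. Computation of the Gain and the RPI Set

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1]$, and let $\mathcal Q$ be a $\kappa$-specification. There is a procedure that solves at most $N_1(\varepsilon)(4+\log_2\kappa)^2$ SDPs, where $N_1$ depends only on $\varepsilon$, and does one of the following:*

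*(a) It returns $K$ and $Q\in(1+\varepsilon)^2\mathcal Q$ such that $\mathcal E(Q)$ is RPI for $\Sigma_w$.*

*(b) It correctly reports that no linear gain makes any $\mathcal E(Q)$ with $Q\in\mathcal Q$ RPI for $\Sigma_w^{1+\varepsilon}$.*

*Proof.* For each admissible triple, choose coordinates in which $J=I$. Apply Proposition 1 to the tuples $(G_0,(G_\alpha)_{\alpha\in\mathcal A})$ allowed by (7), with
$$\psi(g)=\min_{\alpha\in\mathcal A}g_\alpha-2\chi(g_0)_+,\qquad\beta=2\chi,\qquad\delta=\sigma/3.$$
There are at most $1+3/\sigma$ forms, so the number of SDPs per triple is bounded in terms of $\varepsilon$. Accept a result if $\hat v\le\sigma/3$. If none is accepted, Lemma 3 proves (b).

For an accepted result put $K=\Gamma_{21}Q^{-1}$. The Schur complement gives $\Gamma\succeq\bar KQ\bar K^T$, where $\bar K=\operatorname{col}(I,K)$. Given $b$ and $\|\Delta\|\le1$, let $z=(b,\Delta^TH^Tb)$. Then $G_0[z]\le0$, so some $\alpha\in\mathcal A$ has $G_\alpha[z]\le\sigma J[z]/3$. By (7), $T_\alpha[z]\le0$, and hence
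$$\big(|A_\Delta^Tb|_Q+|b|\big)^2\le\frac{|A_\Delta^Tb|_Q^2}{1-\alpha}+\frac{|b|^2}\alpha\le|b|_Q^2.$$
This is the support-function form of $A_\Delta\mathcal E(Q)+\mathcal E(I)\subseteq\mathcal E(Q)$, which proves (a). ∎

The enlargement of the model set can be removed at the cost of a stronger dependence on $\kappa$.

**Corollary 1.** *Under the hypotheses of Theorem 1, a number of SDPs depending only on $\varepsilon$ and $\kappa$ suffices either to obtain (a) or to show that Problem 1 is infeasible.*

*Proof.* Choose $\tau\in(0,1)$ such that $\varepsilon'=\tau/(2\sqrt\kappa)$ satisfies $(1+\tau)(1+\varepsilon')=1+\varepsilon$. Suppose that $(K,Q^\star)$ solves Problem 1. For $\|\Delta\|\le1$,
$$|A_\Delta^Tb|_{Q^\star}\le|b|_{Q^\star}-|b|.$$
Since $H\Delta E_K=(A_\Delta-A_{-\Delta})/2$, we also have $|(H\Delta E_K)^Tb|_{Q^\star}\le\sqrt\kappa|b|$. Thus $Q=(1+\tau)^2Q^\star$ satisfies
$$|A_{(1+\varepsilon')\Delta}^Tb|_Q+|b|\le|b|_Q-\tau|b|+2\varepsilon'\sqrt\kappa|b|=|b|_Q.$$
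Apply Theorem 1 with accuracy $\varepsilon'$ to the $4\kappa$-specification $(1+\tau)^2\mathcal Q$. Its outcome (a) is the desired design, and its outcome (b) excludes $(K,Q^\star)$. ∎

**Remark 1.** To minimize the trace, run Corollary 1 with the budgets $\operatorname{tr}Q\le(1+\varepsilon)^j\operatorname{tr}Q_w$ for $j=0,\dots,\lceil\log_{1+\varepsilon}\kappa\rceil$. If Problem 1 is feasible, the first success has trace at most $(1+\varepsilon)^3$ times the infimum. If a design $Q_S$ is already known, for instance from [1, Theorem 1], then $\kappa=\operatorname{tr}Q_S/\lambda_{\min}(Q_w)$ excludes no design of smaller trace.

## IV. Output-Feedback Synthesis

Under (3), the closed loop is
$$\xi_{k+1}=A_{\rm cl}\xi_k+\begin{bmatrix}w_k\\B_cv_k\end{bmatrix},\qquad A_{\rm cl}=\begin{bmatrix}A&BC_c\\B_cC&A_c\end{bmatrix}.$$
We first express its invariance exactly through eight quadratic forms.

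### A. Parameterization of the Controller

We use the change of variables of Scherer, Gahinet and Chilali [19]. For symmetric $Q,P\in\mathbb R^{n\times n}$ and matrices $M_1,M_2,M_3$ of compatible sizes, set
$$\mathbf S=\begin{bmatrix}Q&I\\I&P\end{bmatrix},\qquad\mathbf A=\begin{bmatrix}\hat AQ+\hat BM_1&\hat A\\M_3&P\hat A+M_2\hat C\end{bmatrix}.$$
For $z=(a,b)$, with $a=(a_1,a_2)$ and $b=(b_1,b_2)$ in $\mathbb R^{2n}$, define
$$\begin{aligned}
f_0&=2b^T\mathbf Aa-\mathbf S[a]-\mathbf S[b],&f_1&=|H_w^T(b_1+Pb_2)|^2,\\
f_2&=|E_w\operatorname{col}(Qa_1+a_2,M_1a_1)|^2,&f_3&=|H_v^TM_2^Tb_2|^2,\\
f_4&=|E_v(Qa_1+a_2)|^2,&f_5&=|b_1+Pb_2|^2,\\
f_6&=|M_2^Tb_2|^2,&f_7&=\mathbf S[a].
\end{aligned}$$
In this section,
$$\psi(f)=f_0+2\sqrt{f_1}\sqrt{f_2}+2\sqrt{f_3}\sqrt{f_4}+2(\sqrt{f_5}+\sqrt{f_6})\sqrt{f_7}.$$
Taking positive parts under the roots extends $\psi$ to a continuous semialgebraic function on $\mathbb R^8$, nondecreasing in each argument.

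**Lemma 4.** *(i) Let $\nu\in[0,1)$. Suppose that a controller (3) sends $\mathcal E(S)$ into $(1-\nu)\mathcal E(S)$ for all models in $\Sigma_w\times\Sigma_v$ and all disturbances. Let $Q,P$ be the leading $n\times n$ blocks of $S,S^{-1}$. Then some $M_1,M_2,M_3$ satisfy*
$$\psi(f[z])\le-\nu(\mathbf S[a]+\mathbf S[b])\quad\text{for all }z. \tag{12}$$

*(ii) If $\mathbf S\succ0$ and (12) holds with $\nu=0$, then a controller of order $n$ has an RPI ellipsoid for $\Sigma_w\times\Sigma_v$ with projection $\mathcal E(Q)$.*

*Proof.* Let $\hat A_{\rm cl}$ be the closed-loop matrix for $(\hat A,\hat B,\hat C)$. Write $S\bar a=\operatorname{col}(x,x^c)$ and $\bar b=\operatorname{col}(b_x,b_c)$. The inclusion in (i) is equivalent to
$$\begin{aligned}
&\bar b^T\hat A_{\rm cl}S\bar a+|H_w^Tb_x|\,|E_w\operatorname{col}(x,C_cx^c)|+|H_v^TB_c^Tb_c|\,|E_vx|\\
&\qquad+(|b_x|+|B_c^Tb_c|)|\bar a|_S\le\tfrac{1-\nu}2\big(|\bar a|_S^2+|\bar b|_S^2\big)
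\end{aligned} \tag{13}$$
for all $\bar a,\bar b$. Indeed, when $|\bar a|_S=|\bar b|_S=1$, the left side is the maximum of $\bar b^T\xi^+$ over the successors of the boundary point $S\bar a$. Boundary points suffice by convexity. The general case follows from the arithmetic–geometric mean inequality, because the left side is positively homogeneous in each of $\bar a,\bar b$.

Let $\operatorname{col}(Q,U^T)$ and $\operatorname{col}(P,V^T)$ be the first block columns of $S$ and $S^{-1}$. Then
$$\Pi=\begin{bmatrix}I&P\\0&V^T\end{bmatrix}\quad\text{satisfies}\quad S\Pi=\begin{bmatrix}Q&I\\U^T&0\end{bmatrix},\qquad\Pi^TS\Pi=\mathbf S. \tag{14}$$
Put
$$M_1=C_cU^T,\quad M_2=VB_c,\quad M_3=P\hat AQ+P\hat BM_1+M_2\hat CQ+VA_cU^T. \tag{15}$$
Multiplication gives $\Pi^T\hat A_{\rm cl}S\Pi=\mathbf A$. Substituting $\bar a=\Pi a$ and $\bar b=\Pi b$ turns (13) into (12). This proves (i), whatever the controller order.

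For (ii), take $V=I$ and $U=I-QP$, which is invertible because $Q\succ P^{-1}$. Solve (15) for $C_c,B_c,A_c$, and put $S=\Pi^{-T}\mathbf S\Pi^{-1}$. Then (14) holds. Since $\Pi$ is invertible, (12) implies (13). ∎

### B. Computation of the State RPI Set

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1]$, and let $\mathcal Q$ be a $\kappa$-specification. There is a procedure that solves at most $N_2(\varepsilon,\kappa)$ SDPs, where $N_2$ depends only on $\varepsilon$ and $\kappa$, and does one of the following:*

*(a) It returns a controller (3) of order $n$ and an RPI ellipsoid for $\Sigma_w\times\Sigma_v$ with projection $\mathcal E(Q)$, where $Q\in(1+\varepsilon)^2\mathcal Q$.*

*(b) It correctly reports that Problem 2 is infeasible for every controller order.*

*Proof.* Put $\rho=1+\varepsilon$, $s=\varepsilon/(4\kappa)$ and $c_0=s/(33\kappa^2)$. Let $\mathcal F$ consist of the tuples $(F_0,\dots,F_7)$ with $\|F_j\|\le25\kappa^2$ for which some $Q,P,M_1,M_2,M_3$ satisfy
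$$Q\in\rho^2\mathcal Q,\qquad\mathbf S\succeq c_0I,\qquad F_j\succeq f_j\quad(0\le j\le7). \tag{16}$$
The forms $f_0,f_7$ are affine in these variables. The others are squared norms of linear maps that are affine in the variables. Schur complements therefore turn (16) into LMIs.

Apply Proposition 1 with $\delta=sc_0/2$, and accept if $\hat v\le0$. On acceptance, monotonicity of $\psi$ and Lemma 4(ii) give (a). To justify (b) otherwise, it suffices to show that any solution of Problem 2 yields $F\in\mathcal F$ with $\operatorname{val}(F)\le-sc_0/2$. Let such a solution have ellipsoid $\mathcal E(S_0)$, gauge $|\cdot|_*$ and leading block $Q^\star\in\mathcal Q$.

**Step 1: a contraction margin.** Let $G=\operatorname{col}(I_n,0)$. For $\xi\in\mathcal E(S_0)$ and a unit vector $w$,
$$|A_{\rm cl}\xi\pm Gw|_*\le1,\qquad|Gw|_*^2\ge w^T(Q^\star)^{-1}w\ge1/\kappa.$$
The parallelogram identity gives $|A_{\rm cl}\xi|_*\le1-1/(2\kappa)$. A successor of $\rho\xi$ is a successor of $\xi$ plus $\varepsilon A_{\rm cl}\xi$, so its gauge is at most $\rho-\varepsilon/(2\kappa)\le\rho(1-s)$. Thus, for $S_1=\rho^2S_0$, all successors of $\mathcal E(S_1)$ lie in $(1-s)\mathcal E(S_1)$.

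**Step 2: a lower bound on $\mathbf S$.** Append $n$ controller states that are reset to zero at every step and affect nothing else. Define
$$S_2=\begin{bmatrix}S_1&\sqrt s\,G\\\sqrt s\,G^T&I\end{bmatrix}.$$
The successors of the origin show that $GG^T\preceq S_1$. Hence $S_1-sGG^T\succeq(1-s)S_1$ and $S_2\succ0$.

The projection of $\mathcal E(S_2)$ onto the old states is $\mathcal E(S_1)$. Its section where the new states vanish is $\mathcal E(S_1-sGG^T)$, which contains $\sqrt{1-s}\,\mathcal E(S_1)$. All successors of $\mathcal E(S_2)$ therefore lie in $\sqrt{1-s}\,\mathcal E(S_2)$, and Lemma 4(i) applies with $\nu=s/2$.

The resulting variables satisfy
$$Q=\rho^2Q^\star\preceq4\kappa I,\qquad P=G^T(S_1-sGG^T)^{-1}G\succeq(Q-sI)^{-1}.$$
Also $P\preceq I$, since $\operatorname{col}(w,0,0)\in\mathcal E(S_2)$ for $|w|\le1$. Consequently $\mathbf S\preceq5\kappa I$. With $a'=a_2+P^{-1}a_1$,
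$$\mathbf S[a]=(Q-P^{-1})[a_1]+P[a']\ge s|a_1|^2+\frac{|a'|^2}{4\kappa},\qquad|a|^2\le33\kappa^2|a_1|^2+2|a'|^2.$$
Thus $\mathbf S\succeq c_0I$, and (12) gives $\operatorname{val}(f)\le-sc_0/2$.

**Step 3: norm bounds.** Take unit $a,b$ in (12), using both signs of $b$. Each of
$$|b^T\mathbf Aa|,\qquad\sqrt{f_1f_2},\qquad\sqrt{f_3f_4},\qquad\sqrt{f_6f_7}$$
is then at most $5\kappa$. In each product, one factor depends only on $a$ and the other only on $b$. By (4) and $Q\succeq I$, the forms $f_1,f_4,f_7$ have norm at least one. Hence $f_2,f_3,f_6$ have norm at most $25\kappa^2$. The remaining forms satisfy
$$\|f_0\|\le10\kappa,\qquad\|f_1\|,\|f_5\|\le2,\qquad\|f_4\|\le17\kappa^2,\qquad\|f_7\|\le5\kappa.$$
Therefore $F=f$ belongs to $\mathcal F$. ∎

**Remark 2.** In case (a), a trajectory starting in $\mathcal E(S)$ has $x_k\in\mathcal E(Q)$ for all $k$. Completing the square shows that the estimate $\hat x_k=S_{12}S_{22}^{-1}x^c_k$ satisfies $x_k-\hat x_k\in\mathcal E(P^{-1})$. Both a state bound and an estimation-error bound are thus obtained without using the true model online. They are not directly comparable with the bounds in [1], whose observer does use it. The trace search of Remark 1 applies here as well.

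## V. Case Study: The Loss of a Common Multiplier

The proof of [1, Theorem 1] applies to every model in $\Sigma_w$. By a Schur complement, it yields a single $\alpha\in(0,1)$ such that
$$\frac{(A+BK)Q(A+BK)^T}{1-\alpha}+\frac{Q_w}\alpha\preceq Q\quad\text{for all }[A\ B]\in\Sigma_w. \tag{17}$$
The ellipsoid of [8, Theorem 2], constructed for this model set, also satisfies (17), with $1-\alpha$ equal to its contraction factor. The following analytic example shows how much this condition can lose. It is stated without the normalization (4).

**Proposition 2.** *For every $\delta\in(0,1/4]$ there are $Q_w\succ0$ and data from five one-step experiments, with $n=2$, $n_u=1$, $Z$ of full row rank and $N_w=\frac12X_1X_1^T$, such that:*

*(i) for some $\varepsilon>0$, the gain $K=0$ makes $\mathcal E(I_2)$ RPI for $\Sigma_w^{1+\varepsilon}$;*

*(ii) every $K$, $Q\succ0$ and $\alpha$ satisfying (17) have $\operatorname{tr}Q\ge1/(16\delta)$.*

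*Proof.* Let
$$A_+=\begin{bmatrix}1-\delta^2&0\\0&\frac12\end{bmatrix},\quad A_-=(1-\delta)\begin{bmatrix}\cos\varphi&-\sin\varphi\\\sin\varphi&\cos\varphi\end{bmatrix},\quad Q_w=\frac14\begin{bmatrix}\delta^4&0\\0&\delta^2\end{bmatrix}.$$
The determinant of $A_+-A_-$ is negative at $\varphi=0$ and positive at $\varphi=\pi$. Choose $\varphi$ where it vanishes, and write $A_\pm=\hat A\pm he^T$ with $h,e\in\mathbb R^2$. For a unit vector $e_\perp\perp e$ and a small $\nu>0$, put
$$E_x=\operatorname{col}(e^T,\nu e_\perp^T),\qquad E=\operatorname{diag}(E_x,1),\qquad\hat\Theta=[\hat A\ 0].$$

**The data.** The determinant is affine along a rank-one direction, so $\det\hat A>0$ and
$$|e^T\hat A^{-1}h|=\frac{|\det A_+-\det A_-|}{\det A_++\det A_-}<\frac12.$$
For small $\nu$ we therefore have $|E_x\hat A^{-1}h|^2\le1/2$. Equivalently,
$$\Lambda:=\hat\Theta E^{-1}E^{-T}\hat\Theta^T-2hh^T\succeq0.$$
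Take $Z=[E^{-1}\ 0]$ and $X_1=[\hat\Theta E^{-1}\ \Lambda^{1/2}]$. Then $X_1Z^\dagger=\hat\Theta$ and $N_w-\hat W\hat W^T=hh^T$, so
$$\Sigma_w=\{\hat\Theta+hg^TE:g\in\mathbb R^3,\ |g|\le1\}.$$

**Proof of (i).** The matrix $A_-$ sends the unit disc, with disturbances, into the disc of radius $1-\delta/2$. The matrix $A_+$ also sends it into its interior, because
$$\frac{A_+A_+^T}{1-\delta^2}+\frac{Q_w}{\delta^2}\prec I.$$
By convexity and compactness, the same holds in a neighborhood of the segment $[A_-,A_+]$. For small $\nu$ and $\varepsilon$, this neighborhood contains all closed-loop matrices of $\Sigma_w^{1+\varepsilon}$ with $K=0$.

**Proof of (ii).** Both $[A_+\ 0]$ and $[A_-\ 0]$ belong to $\Sigma_w$. For the first, the $(1,1)$ entry of (17) gives $\alpha\le2\delta^2$. For the second, taking traces gives
$$2\delta\operatorname{tr}Q\ge\operatorname{tr}Q_w/\alpha\ge1/8.\qquad∎$$

On these data, Theorem 1 with trace budget $2$, $\kappa=8/\delta^4$ and small $\varepsilon$ returns trace at most $2(1+\varepsilon)^2$. The best trace under (17) diverges as $\delta\to0$. Pointwise bounds on the offline noise do not remove the gap. Multiplying $Z$ and $X_1$ by a small common factor leaves $\Sigma_w$ unchanged and places every compatible noise sample in $\mathcal E(Q_w)$.

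## VI. Conclusion

Under matrix noise bounds, a linear controller and an origin-centered RPI ellipsoid can be designed jointly, to any fixed accuracy and for any fixed $\kappa$, with a number of SDPs independent of the system dimensions. This holds for state feedback and for strictly proper output feedback. Certificates with a common multiplier admit no bounded approximation ratio for the trace.

The constructions give $N_1\le\exp\exp(\operatorname{poly}(1/\varepsilon))$ and $N_2\le\exp\exp(\operatorname{poly}(\kappa/\varepsilon))$, which are too large for direct use. We leave open whether these bounds can be reduced substantially, and whether output feedback admits a polylogarithmic dependence on $\kappa$. We make no optimality claim for nonlinear controllers or nonellipsoidal sets.
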